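# Multichannel Box-car Deconvolution with Time-Varying Long Range Dependence: Minimax exponents of the $L^p$-risk $(1\le p<\infty)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider periodic deconvolution from $M$ box-car channels when the Hurst parameter of the noise varies both across channels and in time. We determine the exact exponent of the minimax $L^p$-risk over Besov balls, for all Lipschitz Hurst functions and almost all widths. The exponent is governed by two percolation levels of a graph on the circle, and an adaptive wavelet thresholding estimator attains it. When one channel dominates, the rate depends on the worst instant of that channel and the best instant of the others. Two channels can bypass a short burst of strong memory even when it affects both at once. For constant Hurst parameters, the result improves the known upper bounds by a power of $n$ and reveals a third region between the dense and sparse ones.

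## 1. Introduction

This paper concerns multichannel deconvolution when the memory of the noise changes over time. A function $f$ on $T=\mathbb R/\mathbb Z$ is to be estimated from

$$dY_\ell(t)=K_\ell f(t)\,dt+\sigma_\ell\, n^{-\alpha_\ell(t)/2}\,dB_\ell(t),\qquad t\in T,\quad \ell=1,\dots,M,\tag{1}$$

where

$$K_\ell f(t)=\frac1{c_\ell}\int_{t-c_\ell/2}^{t+c_\ell/2}f(u)\,du .$$

The constants $\sigma_\ell,c_\ell>0$ and the Lipschitz functions $\alpha_\ell:T\to(0,1]$ are known. The $B_\ell$ are independent Gaussian processes with local Hurst parameters $H_\ell(t)=1-\alpha_\ell(t)/2$, in the sense of Section 2.2.

For constant $\alpha_\ell$ and fractional Brownian motions (fBms), (1) is the box-car model of Kulik, Sapatinas and Wishart [13]. For badly approximable widths and signals of smoothness $s$ in the dense region, they bound the $L^p$-risk, up to logarithms, by

$$n^{-ps\alpha_{\min}/(2s+2+1/M+\alpha_{\max})}.\tag{2}$$

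For smooth kernels, their rate is that of a single best channel.

If the memory of each device drifts, the best channel may change from one instant to the next. Which values of the Hurst functions then determine the accuracy of estimation? For box-cars the answer is not local, because

$$c_\ell\,(K_\ell f)'(t)=f(t+c_\ell/2)-f(t-c_\ell/2).\tag{3}$$

At time $t$, channel $\ell$ compares two distant values of $f$. Join those two points by an edge of *level* $\alpha_\ell(t)$, and admit the edges in decreasing order of level. The cluster of a point $x$ becomes infinite at some level $b(x)$. At a level $d(x)\le b(x)$, it either ceases to be one-dimensional or meets a cluster that became infinite earlier.

We show that the minimax risk is

$$n^{-p\varrho_*+o(1)},\qquad \varrho_*=\inf_{x\in T}\varrho\big(b(x),d(x)\big),$$

with an explicit function $\varrho$. In the dense region,

$$\varrho(b,d)=\frac{s\bar\alpha}{2s+2+\bar\alpha},\qquad \bar\alpha=\max\Big\{\frac{b+d}2,\ \frac{2s+2}{2s+3}\,b\Big\}.$$

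### 1.1 Modification of the WaveD method

The estimators of [6, 10, 13] invert the convolution frequency by frequency and threshold unbiased wavelet coefficients. We make two changes. The weights given to the channels depend on time as well as frequency. We also allow a bias that is small whenever the resolution level is sparse, in exchange for a smaller variance. The amount of bias is chosen from the data.

### 1.2 Related works

For one box-car in white noise, Johnstone and Raimondo [11] found the minimax $L^2$ rates over ellipsoids and hyperrectangles. Upper bounds over Besov balls are given in [10, 12]. Following Casey and Walnut [5], De Canditiis and Pensky [6] showed that several box-cars improve these bounds.

A growing number of channels is treated in [16], and with long memory in [4]. Benhaddou [3] allows random designs and time-varying variances, with regular-smooth kernels and constant memory parameters. We know of no earlier result on box-car deconvolution with time-varying memory.

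Several of our tools come from elsewhere. Estimation from noisy differences is classically related to graph Laplacians and electrical resistance; see, e.g., [18]. Our graphs are orbit graphs of systems of partial rotations, and Lemma 1 is an elementary relative of the structure theory in [9]. The definition of $d$ borrows the elder rule of persistent homology [8]. The estimator uses optimal recovery, as in Donoho [7], and Lepski's method [14].

### 1.3 Structure of the paper

Section 2 gives the assumptions and defines $b$ and $d$. Section 3 constructs the estimator, and Section 4 states the upper and lower bounds. Section 5 evaluates the exponent in three situations, and Section 6 concludes. The proofs are in Section 7, and Appendix A verifies the assumptions.

## 2. Preliminaries

### 2.1 Periodised Meyer wavelets and Besov balls

Let $\Psi_{j,k}$, $j\ge0$, $0\le k<2^j$, be the periodised Meyer wavelets. With $N=2^j$, put

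$$g_j(x)=2^{j/2}\int_T f(t)\Psi_{j,0}(t-x)\,dt,\qquad v_{jk}=g_j(k/N).$$

Then $f=\int f+\sum_{j,k}2^{-j/2}v_{jk}\Psi_{j,k}$, and $g_j$ has frequencies $N/3\le|m|\le4N/3$.

For $v\in\mathbb R^N$, write $|v|_q=(N^{-1}\sum_k|v_k|^q)^{1/q}$. Let $\mathcal B^s_{q,r}(A)$ be the Besov ball of radius $A$, with $1\le q,r\le\infty$. We use the standard bounds (see [15])

$$\|g_j\|_q+|v_{j\cdot}|_q\le CN^{-s}\quad\text{for } f\in\mathcal B^s_{q,r}(A),\qquad \Big\|\sum_k2^{-j/2}v_k\Psi_{j,k}\Big\|_p\le C|v|_p.\tag{4}$$

We write $W^u$ for the periodic $L^2$-Sobolev space of order $u$, and $\|y\|$ for the distance from $y\in\mathbb R$ to $\mathbb Z$.

### 2.2 The noise and the widths

The variables $Z_\ell(\varphi)=\int\varphi\,dB_\ell$ are centred, jointly Gaussian and linear in the Lipschitz function $\varphi$. Their law does not depend on $n$. Standard deviation is denoted by $\operatorname{sd}$.

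**Assumption N.** For every $\ell$, $t\in T$ and $0<\eta<1/2$, there are an open arc $I\ni t$ and a constant $C$ such that

$$\operatorname{sd}Z_\ell(h)\le C\|h\|_{W^{1/2-H_\ell(t)+\eta}},\qquad \Big|\int h\varphi\Big|\le C\|h\|_{W^{H_\ell(t)-1/2+\eta}}\operatorname{sd}Z_\ell(\varphi)$$

for all Lipschitz $h$ supported in $I$ and all Lipschitz $\varphi$.

This holds for fBm on $[0,1]$. It also holds for the multifractional noise

$$dB(t)=\Big(\xi+\sum_{j,k}2^{-j(H(k2^{-j})-1/2)}\xi_{jk}\Psi_{j,k}(t)\Big)dt,\tag{5}$$

where $\xi$ and the $\xi_{jk}$ are independent standard normal variables. This is a periodic analogue of the wavelet constructions in [1, 2].

Let $\Gamma=\mathbb Z+\mathbb Zc_1+\dots+\mathbb Zc_M$.

**Assumption D.** At least one $c_\ell$ is irrational. Whenever $k\in\{1,2\}$ and $u_0,\dots,u_k\in\Gamma$ are linearly independent over $\mathbb Q$,

$$\inf_{m\ge1}\ m^{1+\varepsilon}\prod_{i=1}^k\|mu_i/u_0\|>0\qquad\text{for every }\varepsilon>0 .$$

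This holds for almost all widths, and for all algebraic widths that are not all rational.

### 2.3 Two critical levels

For each $t\in T$ and each $\ell$, the edge $e=(t,\ell)$ joins $t-c_\ell/2$ to $t+c_\ell/2$ and has level $\alpha(e)=\alpha_\ell(t)$. Let $\mathcal G_a$ be the graph on $T$ formed by the edges of level greater than $a$. Its degrees are at most $2M$.

Let $\mathcal C_a(x)$ be the cluster of $x$ in $\mathcal G_a$, and let $\mathcal C_a(x,L)$ be the set of points within $L$ steps of $x$. Call the cluster *superlinear* if $\sup_{L\ge1}|\mathcal C_a(x,L)|/L=\infty$.

**Definition 1.** With $\sup\emptyset=-\infty$, set

$$b(x)=\sup\{a:\mathcal C_a(x)\text{ is infinite}\},$$

$$d(x)=\sup\{a:\mathcal C_a(x)\text{ is superlinear or contains a point }y\text{ with }b(y)>b(x)\}.$$

Let $\kappa\ge1$ be a common Lipschitz constant of the $\alpha_\ell$. We repeatedly use the following fact:

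$$\text{translating a path of }\mathcal G_a\text{ by }u\text{ gives a path of }\mathcal G_{a-\kappa|u|}.\tag{6}$$

In particular, $b$ is Lipschitz. Clearly $b\le1$, and $b_*=\min b$ is positive because some width is irrational. For $a>b(x)$, the cluster $\mathcal C_a(x)$ is finite and $b$ is constant on it. Hence $d\le b$.

## 3. Construction of the adaptive wavelet thresholding estimator

A *linear statistic* is a mean-square limit of variables $\sum_\ell\int\varphi_\ell\,dY_\ell$ with Lipschitz $\varphi_\ell$. For $0<V\le1$, define the seminorm

$$\mathcal M_V(g)=\sup\Big\{\int|g|\,d\mu:\ \mu\text{ a probability measure with density at most }1/V\Big\},$$

and put $\mathcal M_2=0$. By Jensen's inequality, $\mathcal M_V(g)\le V^{-1/q}\|g\|_q$.

*Resolution levels:* We use all $j\ge0$ with $N=2^j\le n$. At level $j$, put $\lambda=n/N$ and let $L$ range over $\{1,2,4,\dots,2N\}$.

*Estimated coefficients:* Let $\hat v_{jk}(L)$ be the linear statistic of least variance subject to

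$$|\mathbb E_f\hat v_{jk}(L)-v_{jk}|\le2\mathcal M_{L/N}(g_j)\qquad\text{for all }f\in L^1(T).\tag{7}$$

Let $\hat a$ be the unbiased linear estimator of $\int f$ with least variance. The constraint sets are closed and convex. They are nonempty, by Fourier inversion in a channel of irrational width.

*Thresholds:* With the convention $\lambda^\infty=\infty$, put

$$R_\lambda(L)=\sup_{x\in T}\min\big\{L\lambda^{-b(x)},\ \lambda^{-(b(x)+d(x))/2}\big\},\qquad \tau_j(L)=N\sqrt{R_\lambda(L)}.$$

The thresholds are

$$t_j(L)=\zeta_n\tau_j(L),\qquad \zeta_n=\log n\cdot\max\Big\{1,\ \max_{j,k,L}\frac{\operatorname{sd}\hat v_{jk}(L)}{\tau_j(L)}\Big\}.$$

They satisfy $t_j(L)\le t_j(2L)\le\sqrt2\,t_j(L)$.

*Estimator:* Let $\hat L_j$ be the smallest $L$ such that

- $\max_k|\hat v_{jk}(L)-\hat v_{jk}(L')|\le4t_j(L')$ for all $L'\ge L$, and
- fewer than $L$ of the numbers $|\hat v_{jk}(L)|$ exceed $3t_j(L)$.

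The value $L=2N$ always qualifies. Define

$$\hat f_n=\hat a+\sum_{2^j\le n}\sum_k2^{-j/2}\,\hat v_{jk}(\hat L_j)\,\mathbf 1\{|\hat v_{jk}(\hat L_j)|>3t_j(\hat L_j)\}\,\Psi_{j,k}.\tag{8}$$

This estimator does not depend on $s,q,r,A$ or $p$.

## 4. Upper and lower bound results

Let $1\le p<\infty$ and $\Delta=1/q-1/p$, and suppose that $s>\max(\Delta,0)$. For $b>0$ and $-\infty\le d\le b$, put

$$\theta=\min\Big\{\frac{b-d}2,\frac b{2s+3}\Big\},\qquad \bar\alpha=b-\theta,\qquad \tilde\alpha=\bar\alpha-\frac{2\theta}q,\qquad s'=s+1-\frac1q,$$

and

$$s_1=\Big(\frac pq-1\Big)\frac{2+\bar\alpha}2,\qquad s_2=\Big(\frac pq-1\Big)\frac{3+b}{p+2}.$$

Define

$$\varrho(b,d)=\begin{cases}\dfrac{s\bar\alpha}{2s+2+\bar\alpha},& s\ge s_1\quad\text{(dense)},\\[3mm] \dfrac{(s-\Delta)\tilde\alpha+2s'\theta\Delta}{2s'+\tilde\alpha},& s_2\le s<s_1\quad\text{(intermediate)},\\[3mm] \dfrac{(s-\Delta)b}{2s'+b},& s<s_2\quad\text{(sparse)},\end{cases}\tag{9}$$

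and let $\varrho_*=\inf_x\varrho(b(x),d(x))$.

**Theorem 1.** *Consider model (1) under Assumptions N and D. Let $1\le p<\infty$, $1\le q,r\le\infty$, $A>0$ and $s>\max(\Delta,0)$. Then the estimator (8) satisfies*

$$\sup_{f\in\mathcal B^s_{q,r}(A)}\mathbb E\|\hat f_n-f\|_p^p\le n^{-p\varrho_*+o(1)}.$$

**Theorem 2.** *Under the same conditions, with the infimum taken over all estimators,*

$$\inf_{\tilde f}\sup_{f\in\mathcal B^s_{q,r}(A)}\mathbb E\|\tilde f-f\|_p^p\ge n^{-p\varrho_*-o(1)}.$$

**Remark 1.** There are two elbows. The hard signals are strings of narrow bumps placed along a one-dimensional cluster. In the dense region, many strings fill a fixed fraction of the circle. In the intermediate region there is one long string, and in the sparse region it shrinks to a bounded number of bumps.

The intermediate formula equals the sparse one when $\theta=0$, and the dense one when $\theta=b/(2s+3)$. A separate third region therefore cannot be seen with one channel, or with equal constant Hurst parameters.

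**Remark 2.** For one channel in white noise, $(b,d)=(1,-\infty)$. With $p=q=2$, the risk is $n^{-s/(s+2)+o(1)}$, in agreement with [11].

**Remark 3.** Let $\alpha_1\ge\dots\ge\alpha_M$ be constant, with $M\ge2$ and $1,c_1,\dots,c_M$ rationally independent. Then $(b,d)=(\alpha_1,\alpha_2)$, by Corollary 1 below. The second channel improves the dense exponent exactly when $\alpha_2>\alpha_1(2s+1)/(2s+3)$. In that case, the effective Hurst parameter is the average of the two best ones.

By Lemma 4,

$$\varrho_*\ge\min\Big\{\frac{s\alpha_M}{2s+2+\alpha_M},\ \frac{(s-\Delta)\alpha_M}{2s'+\alpha_M}\Big\}.$$

The exponent in [13, Theorem 2] is this minimum with $\alpha_M$ replaced by $\alpha_1+1/M$ in both denominators. Thus (2) and its sparse counterpart are improved by a power of $n$ whenever both sets of assumptions hold. The widths $\sqrt2,\sqrt3,\sqrt6$ are an example.

## 5. Examples

In this section, Assumptions N and D hold and $1,c_1,\dots,c_M$ are rationally independent.

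**Corollary 1 (one dominant channel).** *Let $a_1=\min_t\alpha_1(t)$ and $a_2=\max_{\ell\ge2}\max_t\alpha_\ell(t)$, with $a_2=-\infty$ if $M=1$. If $a_1\ge a_2$, then $\varrho_*=\varrho(a_1,a_2)$.*

The leading channel is judged by its worst instant, and the others by their best. An auxiliary device that works well on an arbitrarily short fixed arc gives the same exponent as one that works equally well throughout.

**Corollary 2 (a changing best channel).** *Let $a=\min_t\max_\ell\alpha_\ell(t)$. Suppose that at some instant two channels both have level at least $a$, as happens whenever the best channel changes. Then $\varrho_*\to\varrho(a,a)$ as $\max_\ell c_\ell\to0$.*

**Corollary 3 (a common burst of strong memory).** *Let $M=2$ and $c_1<c_2\le1/4$. Suppose that $\alpha_1=\alpha_2=\alpha$, where $\alpha$ is even and strictly increasing on $[0,1/2]$. Then*

$$\varrho_*=\varrho\big(\alpha(c_2/2),\alpha(c_2/2)\big).$$

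Either channel alone has exponent $\varrho(\alpha(0),-\infty)$, which tends to zero with $\alpha(0)$. For the pair, the exponent does not depend on how strong the memory is inside $(-c_2/2,c_2/2)$. The size of a width, and not only its arithmetic type, thus enters the exponent.

## 6. Conclusion

For box-car channels with time-varying memory, the minimax exponent is determined by the pairs $(b(x),d(x))$. It is attained without knowledge of the smoothness of the signal or of the loss.

The results leave the factor $n^{o(1)}$ undetermined. The estimator also uses the Hurst functions and is defined through convex programs; we have not studied its numerical performance. Finding the logarithmic factors under stronger assumptions, and a fast implementation, are natural next problems.

## 7. Proofs

We write $X\preceq Y$ if, for every $\varepsilon>0$, we have $X\le n^\varepsilon Y$ for all large $n$. Such bounds are uniform in the functions and scale parameters involved. Constants may depend on a fixed small $\eta>0$, but the constant implied in an exponent $O(\eta)$ does not. Throughout, $1\le N\le n$ and $\lambda=n/N$.

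### 7.1 Geometry of the clusters

Fix $x\in T$ and $0<\delta<1/4$. Let $D_a(L)$ be the set of $u\in(-\delta,\delta)$ such that $y,y+u\in\mathcal C_a(x,L)$ for some $y$. Put $D_a=\bigcup_LD_a(L)$. This is a symmetric subset of $\Gamma$, and its *rank* is the dimension of its span over $\mathbb Q$.

**Lemma 1.**

1. *If $u\in D_a(L)$, then $x+u\in\mathcal C_{a-\kappa\delta}(x,2L)$.*
2. *If $\mathcal C_a(x)$ is infinite, then $D_a$ has rank at least 2. If it is superlinear, the rank is at least 3.*
3. *Let $u_0,u\in D_a$ be positive. Let $\mathsf R_u$ be the rotation by $u$, modulo $u_0$, of $J=[x-u_0/2,x+u_0/2)$. Then each $z\in J$ is joined to $\mathsf R_uz$ in $\mathcal G_{a-3\kappa\delta}$ by a translate of one of two fixed paths.*
4. *If $\mathcal C_{a-3\kappa\delta}(x)$ is not superlinear, then distinct points of $\mathcal C_a(x,L)$ are at distance at least $c_\varepsilon L^{-1-\varepsilon}$ in $T$, for every $\varepsilon>0$.*

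*Proof.* (1) Go from $x$ to $y+u$. Then follow the path from $y$ to $x$ translated by $u$, and apply (6).

(2) The set $D_a$ generates a free abelian group of some rank $k$. Each element of $D_a(L)$ is an integer combination of $1,c_1,\dots,c_M$ with coefficients $O(L)$. Its coordinates in a fixed basis of that group are also $O(L)$, since the coordinate maps extend linearly to the rational span of $\Gamma$.

For $k\ge1$, the restriction $|u|<\delta$ gives $|D_a(L)|=O(L^{k-1})$. For $k=0$, we have $|D_a(L)|=1$. Covering $T$ by arcs shorter than $\delta$ gives $|\mathcal C_a(x,L)|\le C|D_a(L)|$, and both claims follow.

(3) We have $\mathsf R_uz=z+u-ku_0$, where $k\ge0$ takes at most two values. Move once by $u$ and then $k$ times by $-u_0$. Each move starts and ends within $2\delta$ of $x$. It is therefore realised by translating, and possibly reversing, a fixed path from part 1. Apply (6).

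(4) Suppose that $D_a$ contains independent positive numbers $u_0,u_1,u_2$. By part 3, the $L^2$ distinct points $\mathsf R_{u_1}^i\mathsf R_{u_2}^kx$, $0\le i,k<L$, lie in $\mathcal C_{a-3\kappa\delta}(x,CL)$. This contradicts the hypothesis, so the rank is at most 2. The coordinate bound from part 2 and Assumption D now give the separation. ∎

### 7.2 Stochastic analysis of the noise

Define

$$\|f\|_{(n)}=\sup\Big\{\sum_\ell\int\varphi_\ell K_\ell f:\ \operatorname{Var}\sum_\ell\int\varphi_\ell\,dY_\ell\le1\Big\}.$$

This is finite for $f\in L^1$, by Assumption N and a partition of unity, because $K_\ell f\in W^u$ for all $u<1/2$. By the Cameron–Martin theorem, the laws of the data are equivalent. The Kullback divergence between those of $f$ and $f'$ is $\|f-f'\|_{(n)}^2/2$.

We compare this norm with the energy

$$\mathcal E_\lambda(g)=\sum_\ell\int_T\lambda^{\alpha_\ell(t)}\,|g(t+c_\ell/2)-g(t-c_\ell/2)|^2\,dt .$$

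For a real Schwartz function $w$, put $w_N(t)=\sum_{i\in\mathbb Z}Nw(N(t+i))$.

**Lemma 2.**

1. *For smooth $f$ and $h_\ell=K_\ell f$,*
$$\|f\|_{(n)}^2\preceq N\sum_\ell\int\lambda^{\alpha_\ell}\big(h_\ell^2+N^{-2}(h_\ell')^2\big).$$
2. *Fix $w$ and $\varepsilon_0>0$. For $N\ge n^{\varepsilon_0}$ and $f\in L^1$,*
$$\mathcal E_\lambda(f*w_N)\preceq N\|f\|_{(n)}^2.$$

*Proof.* Fix a channel and omit its index. Cover $T$ by finitely many arcs $I_i\ni t_i$ from Assumption N, each of length at most $\eta$. Let $(\chi_i)$ be a subordinate smooth partition of unity. Put $a_i=\alpha(t_i)$ and $\rho_i=(1-a_i)/2$.

(1) Assumption N gives

$$\Big|\int h\varphi\Big|\le C\sum_i\|\chi_in^{\alpha/2}h\|_{W^{\rho_i+\eta}}\ \operatorname{sd}Z(n^{-\alpha/2}\varphi).$$

For $0\le u\le1$, we have $\|v\|_{W^u}\le CN^u(\|v\|_2+N^{-1}\|v'\|_2)$. Differentiating $n^{\alpha/2}$ costs a factor $O(\log n)$. On $I_i$, we have $N^{2\rho_i+2\eta}n^\alpha\le n^{O(\eta)}N\lambda^\alpha$. The claim follows because $\eta$ is arbitrary.

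(2) Let $g=f*w_N$, let $\|\xi\|_2\le1$, and put $\Phi=(\lambda^{\alpha/2}\xi)*w_N(-\,\cdot)$. By (3),

$$\Big|\int\lambda^{\alpha/2}\xi\,\big(g(\cdot+c/2)-g(\cdot-c/2)\big)\Big|=c\Big|\int\Phi'\,Kf\Big|\le C\|f\|_{(n)}\operatorname{sd}Z(n^{-\alpha/2}\Phi').$$

Outside $[-\eta,\eta]$, the function $w_N$ and its derivatives are smaller than any power of $1/n$. Young's inequality therefore gives

$$\|\Phi^{(k)}\|_{L^2(I_i)}\le Cn^{O(\eta)}N^k\lambda^{a_i/2},\qquad k=0,1,2 .$$

Put $v=\chi_in^{-\alpha/2}$. Using $v\Phi'=(v\Phi)'-v'\Phi$ for the first bound, we obtain

$$\|v\Phi'\|_{W^{-1}}\le Cn^{O(\eta)}N^{-a_i/2},\qquad \|v\Phi'\|_{W^{1}}\le Cn^{O(\eta)}N^{2-a_i/2}.$$

Interpolation yields $\|v\Phi'\|_{W^{-\rho_i+\eta}}\le Cn^{O(\eta)}N^{1/2}$. Apply Assumption N, sum over $i$, and take the supremum over $\xi$. ∎

### 7.3 The main inequality

Write $\operatorname{osc}g=\max g-\min g$.

**Proposition 1.** *Let $N$ be an integer and $g$ a real trigonometric polynomial of degree at most $3N$.*

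1. *We have $(\operatorname{osc}g)^2\preceq N^2\lambda^{-b_*}\mathcal E_\lambda(g)$.*
2. *Fix $\varepsilon_0>0$. If $N\ge n^{\varepsilon_0}$ and $g$ has no frequencies $|m|<N/3$, then, for $L\in[1,N]\cup\{2N\}$,*
$$\big(\|g\|_\infty-2\mathcal M_{L/N}(g)\big)_+^2\preceq NR_\lambda(L)\,\mathcal E_\lambda(g).$$

*Proof.* Fix $\eta>0$ and put $E=n^{2\eta}\mathcal E_\lambda(g)$.

**Step 1: a small circle at each point.** Fix $x$, and write $b=b(x)$ and $d=d(x)$. Take $\delta$ with $3\kappa\delta\le\eta$. By Lemma 1(2), the set $D_{b-\eta}$ contains independent positive numbers $u_0,u_1$. Let $J=[x-u_0/2,x+u_0/2)$.

If $d>-\infty$, at least one of the following cases occurs, and we select one.

- **Case S.** The cluster $\mathcal C_{d-\eta}(x)$ is superlinear. Then $D_{d-\eta}\supset D_{b-\eta}$ contains a positive $u_2$ independent of $u_0,u_1$.
- **Case E.** That cluster contains a point $x+u_*$ with $b(x+u_*)>b$. Choose this point before $\delta$. Since $b(\cdot)$ is continuous, we may take $\delta$ so small that, for some $\beta_x>0$,
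$$b(z'+u_*)\ge b(z)+\beta_x\qquad\text{for all }z,z'\in J.\tag{10}$$

Put $\omega_i=u_i/u_0$. Let $G(y)=g(x+u_0y)$ for $-1/2\le y<1/2$, extended with period one. Sum the increments of $g$ along the paths of Lemma 1(3), apply Cauchy–Schwarz, and integrate over $J$. This gives

$$\|G(\cdot+\omega_1)-G\|_2^2\le C\lambda^{-b}E,\qquad\text{and in case S}\quad \|G(\cdot+\omega_2)-G\|_2^2\le C\lambda^{-d}E.\tag{11}$$

In case E, the translates of a path from $x$ to $x+u_*$ similarly give

$$\int_J|g(z+u_*)-g(z)|^2\,dz\le C\lambda^{-d}E.\tag{12}$$

Cover $T$ by finitely many of the arcs $U_x=(x-u_0/4,x+u_0/4)$. From now on we use only these centres $x$. All constants are then uniform, and the $\beta_x$ have a positive lower bound $\beta_0$.

**Step 2: small denominators.** Let $Q=\lceil N\log n\rceil$. In this step, sums run over $0<|m|\le Q$. By Assumption D, the points $m\omega_1$, $|m|\le Q$, are $\delta_n$-separated modulo one, with $\delta_n^{-1}\preceq N$. Comparison with an arithmetic progression gives, for $\Lambda\ge1$,

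$$\sum\min(\Lambda,\|m\omega_1\|^{-1})^2\preceq N\Lambda,\qquad \sum\|m\omega_1\|^{-2}\preceq N^2,\qquad \sum\|m\omega_1\|^{-1}\preceq N.\tag{13}$$

In case S, we may also assume that $\|m\omega_1\|\|m\omega_2\|\ge\delta_n$ for $0<|m|\le2Q$. An axis-parallel rectangle of area $V$ then contains $O(1+V/\delta_n)$ of the points $m(\omega_1,\omega_2)$ modulo $\mathbb Z^2$. Split both distances into dyadic ranges. There are $O(\log^2n)$ nonempty classes, each of area at least a constant times $\delta_n$. Each therefore contributes $O(\delta_n^{-1})$ to the following sum, and

$$\sum\big(\|m\omega_1\|\,\|m\omega_2\|\big)^{-1}\preceq N.\tag{14}$$

**Step 3: comparison of a value with an average.** Let $z=x+u_0y\in U_x$, and let $F_Q$ be the Fejér kernel. Bernstein's inequality gives

$$|G(y+u)-G(y)|\le\min(1,6\pi N|u|)\operatorname{osc}g,\qquad |u|\le1/2 .$$

Indeed, $y+u$ stays in $(-1/2,1/2)$ when $|u|\le1/4$, and otherwise the minimum equals one. Since $Q/N\to\infty$, the value $\tilde g(z)=F_Q*G(y)$ satisfies

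$$|g(z)-\tilde g(z)|=o(1)\operatorname{osc}g\tag{15}$$

uniformly.

Let $\mu_J$ be the uniform probability measure on $J$. For an integer $1\le\Lambda\le N$, let $\mu_{z,\Lambda}$ be the probability measure on $J$ whose density in the rescaled variable is

$$\Lambda^{-1}\sum_{k=0}^{\Lambda-1}F_Q(\,\cdot-y-k\omega_1).$$

Its $m$th Fourier coefficient has modulus at most $(2\Lambda\|m\omega_1\|)^{-1}$ for $m\ne0$, and vanishes for $|m|>Q$. By (13),

$$\text{the density of }\mu_{z,\Lambda}\text{ is }\preceq N/\Lambda.\tag{16}$$

Expand $G$ in its Fourier series, and note that

$$\Big|1-\Lambda^{-1}\sum_{k<\Lambda}e^{2\pi i km\omega_1}\Big|\le C\min(1,\Lambda\|m\omega_1\|).$$

Cauchy–Schwarz, (11) and (13) give

$$|\tilde g(z)-\mu_{z,\Lambda}(g)|^2\preceq N\Lambda\lambda^{-b}E,\tag{17}$$

$$|\tilde g(z)-\mu_J(g)|^2\preceq N^2\lambda^{-b}E.\tag{18}$$

In case S, (11) implies $\sum_m\|m\omega_1\|\|m\omega_2\||\hat G(m)|^2\le C\lambda^{-(b+d)/2}E$. Hence, by (14),

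$$|\tilde g(z)-\mu_J(g)|^2\preceq N\lambda^{-(b+d)/2}E.\tag{19}$$

In case E, let $\mu^*_{z,\Lambda}$ be the translate of $\mu_{z,\Lambda}$ by $u_*$. By (12), (16) and (17),

$$|\tilde g(z)-\mu^*_{z,\Lambda}(g)|^2\preceq N\big(\Lambda\lambda^{-b}+\Lambda^{-1}\lambda^{-d}\big)E.\tag{20}$$

Equations (15) and (18) bound the oscillation of $g$ on each $U_x$. Since $T$ is connected, $\operatorname{osc}g$ is at most the sum of these finitely many oscillations. Absorbing the term $o(1)\operatorname{osc}g$ proves part 1, as $\eta$ is arbitrary.

**Step 4: passing to older clusters.** For part 2, take $\Lambda=\min(N,\lceil Ln^\eta\rceil)$. Assign to each $z$ an arc $U_x$ containing it, and put $\Lambda_x=\lambda^{(b(x)-d(x))/2}$. Choose

$$\nu_z=\begin{cases}\mu_{z,\Lambda},&\Lambda\le\Lambda_x,\ \Lambda<N,\\ \mu_J,&\Lambda\le\Lambda_x,\ \Lambda=N,\\ \mu_J,&\Lambda>\Lambda_x,\ \text{case S},\\ \mu^*_{z,\lceil\Lambda_x\rceil},&\Lambda>\Lambda_x,\ \text{case E}.\end{cases}$$

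Applying (17)–(20) to the four lines respectively, together with (15), we obtain

$$|g(z)-\nu_z(g)|\le W+o(1)\|g\|_\infty,\qquad W^2\preceq NR_\lambda(\Lambda)E .$$

In the first line, (16) shows that the density is at most $N/L$ for large $n$. Thus $|\nu_z(g)|\le\mathcal M_{L/N}(g)$. In the second and third lines, the absence of low frequencies gives $|\mu_J(g)|\le CN^{-1/2}\|g\|_2=o(1)\|g\|_\infty$. In the last line, (10) shows that $\nu_z$ is carried by $\{b\ge b(z)+\beta_0\}$.

Let $X(\beta)=\sup\{|g(z)|:b(z)\ge\beta\}$, with value zero if the set is empty. We have shown that

$$X(\beta)\le W+o(1)\|g\|_\infty+\max\{\mathcal M_{L/N}(g),\,X(\beta+\beta_0)\}.$$

Now $X(0)=\|g\|_\infty$, and $X(\beta)=0$ for $\beta>1$. A bounded number of iterations gives

$$(1-o(1))\|g\|_\infty\le CW+\mathcal M_{L/N}(g).$$

Finally, $R_\lambda(\Lambda)\le2n^\eta R_\lambda(L)$ and $\eta$ is arbitrary. ∎

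### 7.4 Variance of the estimated wavelet coefficients

**Lemma 3.** *We have $\zeta_n\preceq1$ and $\operatorname{sd}\hat a\preceq n^{-b_*/2}$.*

*Proof.* Suppose that a linear functional satisfies $|v(f)|\le\tau\|f\|_{(n)}+P(f)$ for a seminorm $P$. By the Hahn–Banach theorem, $v=v_1+v_2$ with $|v_1|\le\tau\|\cdot\|_{(n)}$ and $|v_2|\le P$. By the Riesz theorem, $v_1(f)$ is the expectation of a linear statistic with standard deviation at most $\tau$. This statistic estimates $v(f)$ with bias at most $P(f)$.

Fix a small $\varepsilon_0>0$ and put $N_0=\lceil n^{\varepsilon_0}\rceil$. For $N=2^j\ge N_0$, Proposition 1(2) and Lemma 2(2) give

$$\big(|v_{jk}|-2\mathcal M_{L/N}(g_j)\big)_+\preceq\tau_j(L)\|f\|_{(n)}.$$

Hence $\operatorname{sd}\hat v_{jk}(L)\preceq\tau_j(L)$.

For the coarse levels, take $w$ whose Fourier transform equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Put $g=f*w_{N_0}$. Proposition 1(1) and Lemma 2(2) give

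$$\operatorname{osc}g\preceq N_0^2n^{-b_*/2}\|f\|_{(n)}.$$

For $2^j<N_0$, the functions $f$ and $g$ have the same coefficients $v_{jk}$, so $|v_{jk}|\le C\operatorname{osc}g$. Since $\tau_j(L)\ge n^{-b_*/2}$, it follows that $\operatorname{sd}\hat v_{jk}(L)\preceq N_0^2\tau_j(L)$.

For the mean, choose $(t,\ell)$ maximising $\alpha_\ell(t)$, so that $\alpha_\ell(t)\ge b_*$. We have $|\int f-K_\ell g(t)|\le\operatorname{osc}g$. Assumption N and the decay of $w$ give

$$|K_\ell g(t)|\le C\|f\|_{(n)}\,\|n^{-\alpha_\ell/2}w_{N_0}(t-\cdot)\|_{W^1}\preceq N_0^2n^{-b_*/2}\|f\|_{(n)}.$$

Both claims follow because $\varepsilon_0$ is arbitrary. ∎

### 7.5 The three regions

Let $\Xi_n(b,d)$ be the supremum of $\gamma V^{1/p}$ over real numbers satisfying $1\le L\le N\le n$, $L/N\le V\le1$, and

$$0<\gamma\le N^{-s}V^{-1/q},\qquad \gamma^2\le N^2\min\{L\lambda^{-b},\lambda^{-(b+d)/2}\}.\tag{21}$$

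**Lemma 4.** *We have $\Xi_n(b,d)=n^{-\varrho(b,d)}$. Moreover, $\varrho$ is the minimum of the three expressions in (9), and is nondecreasing in $b$ and $d$.*

*Proof.* Decreasing $L$ if necessary, we may impose $L\le\lambda^{(b-d)/2}$. Write $N=n^t$, $L=n^l$ and $V=n^{-u}$. We must minimise $\max(E_1,E_2)+u/p$, where

$$E_1=\frac{(1-t)b}2-t-\frac l2,\qquad E_2=st-\frac uq,$$

subject to

$$t\le1,\qquad 0\le l\le\frac{(1-t)(b-d)}2,\qquad 0\le u\le t-l .$$

The upper bound on $l$ is absent if $d=-\infty$.

If $E_2>E_1$, move towards $(t,l,u)=(0,0,0)$. This does not increase the nonnegative homogeneous function $E_2+u/p$. If $E_1>E_2$, move towards $(1,0,u)$. This decreases $E_1$, whose value there is $-1$, whereas $E_2>-1$ everywhere. In both cases we reach the plane $E_1=E_2$, so the minimum is attained on it.

On that plane $t<1$. The feasible polygon has the following vertices, some of which may coincide.

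| Vertex | $l$ | $u$ | $t$ |
|---|---|---|---|
| $P_0$ | $0$ | $0$ | $b/(2s+2+b)$ |
| $P_1$ | $\theta(1-t)$ | $0$ | $\bar\alpha/(2s+2+\bar\alpha)$ |
| $P_2$ | $\theta(1-t)$ | $t-l$ | $\tilde\alpha/(2s'+\tilde\alpha)$ |
| $P_3$ | $0$ | $t$ | $b/(2s'+b)$ |

The objective is $st-\Delta u$. Its values at $P_1,P_2,P_3$ are the three expressions in (9), and its value at $P_0$ is at least that at $P_1$.

Its slope in $u$ from $P_1$ to $P_2$, and its slope in $t$ from $P_2$ to $P_3$, are respectively

$$\frac{s}{q(s+1+\bar\alpha/2)}-\Delta\qquad\text{and}\qquad s-\Delta\,\frac{2s+3+b}{1+2/q}.$$

These have the signs of $s-s_1$ and $s-s_2$. If $p\le q$, both are positive. If $p>q$, then $s_2\le s_1$ because $\bar\alpha\ge2b/3$. This proves the formula. Monotonicity is immediate from (21). ∎

### 7.6 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** We may assume $q\le p$. Otherwise, replace $q$ by $p$, which enlarges the ball and leaves $\varrho_*$ unchanged.

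Consider the event that $|\hat v_{jk}(L)-\mathbb E\hat v_{jk}(L)|\le t_j(L)$ for all $j,k,L$. Its complement has probability at most $Cn^2e^{-(\log n)^2/2}$. The moments of $\|\hat f_n-f\|_p$ grow at most polynomially in $n$, so the complement contributes negligibly. We work on the event, fix $j$, and omit this index.

By (4) and (7), the bias is at most

$$B(L)=C_0N^{-s}(N/L)^{1/q}\quad(L\le N),\qquad B(2N)=0 .$$

Choose $C_0$ so that also $|v|_q\le C_0N^{-s}$. Let $L_*$ be the smallest $L$ with $B(L)\le t(L)$, and put $t_*=t(L_*)$.

For $L\ge L_*$, every error $|\hat v_k(L)-v_k|$ is at most $2t(L)$. Fewer than $L_*$ of the $|v_k|$ exceed $t_*$. This follows from Markov's inequality if $L_*\le N$, and is trivial otherwise. Thus $L_*$ meets both selection conditions, and

$$\hat L\le L_*,\qquad \max_k|\hat v_k(\hat L)-v_k|\le6t_* .$$

At most $L_*-1$ coefficients are retained, and every discarded coefficient has $|v_k|\le9t_*$. The error vector $e$ after thresholding therefore satisfies

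$$|e|_p^p\le C\Big(\frac{L_*-1}N\,t_*^p+\frac1N\sum_k\min(|v_k|,t_*)^p\Big).$$

Put $\gamma_1=\max_{L\le N}\min\{B(L),t(L)\}$. If $L_*=1$, the first term vanishes and $|v_k|\le B(1)\le\gamma_1$. If $L_*>1$, then

$$t_*\le\sqrt2\,t(L_*/2)<\sqrt2\,B(L_*/2),$$

so $t_*\le\sqrt2\gamma_1$ and $(L_*/N)t_*^q\le CN^{-sq}$. In both cases,

$$|e|_p^p\le C\min\{\gamma_1^p,\ \gamma_1^{p-q}N^{-sq}\}.$$

By Lemma 3, $\gamma_1\preceq\gamma$, where

$$\gamma=\max_{L\le N}\min\{N^{-s}(N/L)^{1/q},\ \tau_j(L)\}.$$

Take a maximising $L$ and put $V=\min\{1,(N^{-s}/\gamma)^q\}\ge L/N$. For an $x$ nearly attaining $R_\lambda(L)$, the quadruple $(N,L,V,\gamma/2)$ satisfies (21). Lemma 4 gives

$$|e|_p\preceq\gamma V^{1/p}\le2n^{-\varrho_*}.$$

By (4), summing over the $O(\log n)$ levels preserves this order.

The omitted levels contribute $O(n^{-(s-\Delta)})$ in $L^p$. This is $O(n^{-\varrho_*})$, by the choice $N=n$, $L=1$, $V=1/n$ in (21). The choice $N=L=V=1$ gives $n^{-b_*/2}\le n^{-\varrho_*}$, so Lemma 3 controls the error of $\hat a$. ∎

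**Proof of Theorem 2.** Fix $x$ and a small $\eta>0$. Write $b=b(x)$ and $d=d(x)$. Take $(N,L,V,\gamma)$ attaining $\Xi_n(b,d)$, with $L\le\lambda^{(b-d)/2}$.

Put $a=d+2\eta$ if $d$ is finite. If $d=-\infty$, put $a=0$, so that $\mathcal G_a$ contains every edge. Choose $\delta$ with $3\kappa\delta\le\eta$. By Definition 1, the cluster $\mathcal C_{a-\eta}(x)$ is not superlinear, and $b(\cdot)\le b$ on it.

**Step 1: a tent on the cluster.** The clusters of $\mathcal G_{b+2\eta}$ that meet $\mathcal C_a(x)$ have bounded size. To see this, take a finite $\delta$-net $(y_i)$ of $\mathcal C_a(x)$ consisting of points of that cluster. Each $\mathcal C_{b+\eta}(y_i)$ is finite. By (6), it contains a translate of $\mathcal C_{b+2\eta}(y)$ whenever $|y-y_i|\le\delta$.

For $y\in\mathcal C_a(x)$, let $k(y)$ be the least number of edges of level at most $b+2\eta$ on a path from $x$ to $y$ in $\mathcal G_a$. Put

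$$\Lambda=\lceil Ln^{-\eta}\rceil,\qquad \phi(y)=(1-k(y)/\Lambda)_+,$$

and let $\phi=0$ outside the cluster. The set $S=\{\phi>0\}$ lies in $\mathcal C_a(x,C\Lambda)$, so $|S|\le C\Lambda$.

At least $\Lambda/2$ points have $\phi\ge1/2$. This is clear if $\Lambda=1$. If $\Lambda>1$, then $L>n^\eta$, which forces $a<b$. The cluster is then infinite and has a point at every graph distance from $x$.

Let $\nabla\phi(e)$ be the increment of $\phi$ along $e$. It vanishes on edges of level above $b+2\eta$, and has modulus at most $1/\Lambda$ on edges of $\mathcal G_a$. Only $O(\Lambda)$ edges meet $S$. Hence

$$\sum_e\lambda^{\alpha(e)}|\nabla\phi(e)|^2\le C\big(\lambda^{b+2\eta}/\Lambda+\Lambda\lambda^{d+2\eta}\big)\le Cn^{3\eta}\lambda^b/L .\tag{22}$$

The term involving $d$ is absent when $d=-\infty$.

**Step 2: one string of bumps.** Either $\Lambda=1$ or $\Lambda\le2Nn^{-\eta}$. By Lemma 1(4), there is a constant $c'>0$ such that, with $h=c'/N$, the points of $S$ are more than $2h$ apart and $h<\delta/4$.

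Take a nonzero smooth function $w$ supported in $(-1,1)$, and define periodically

$$f_0(t)=\sum_{y\in S}\phi(y)\,w'\Big(\frac{t-y}h\Big).$$

Then $\|f_0\|_p^p\ge c\Lambda/N$, and direct integration gives

$$K_\ell f_0(t)=\frac h{c_\ell}\sum_{e=(t_e,\ell)}\nabla\phi(e)\,w\Big(\frac{t-t_e}h\Big).$$

At most two terms are nonzero at any point, because $t_e\in S\pm c_\ell/2$. For $0\le z\le\delta/2$, Lemma 2(1), the Lipschitz property and (22) yield

$$\|f_0(\cdot-z)\|_{(n)}^2\preceq n^{4\eta}\frac{\lambda^b}{N^2L}\le n^{4\eta}\gamma^{-2}.\tag{23}$$

**Step 3: packing the strings.** Two such translates, by $z$ and $z'$, can overlap only if $z-z'$ is within $2h$ of $D_a(C\Lambda)$. By Lemma 1(1), this set has $O(\Lambda)$ elements. A greedy choice therefore gives at least $cN/\Lambda$ translates with disjoint supports.

Keep $P=\lceil cVN/\Lambda\rceil$ of them, with shifts $z_1,\dots,z_P$. Since $VN\ge L\ge\Lambda/2$, we have $P\Lambda/N\asymp V$. For $\xi\in\{0,1\}^P$, put

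$$f_\xi=n^{-3\eta}\gamma\sum_{i=1}^P\xi_i\,f_0(\cdot-z_i).$$

Disjointness gives $\|f_\xi^{(k)}\|_q\le C_kn^{-3\eta}\gamma N^kV^{1/q}$ for every $k\ge0$. By interpolation and (21), the Besov norm of $f_\xi$ is at most

$$Cn^{-3\eta}\gamma N^sV^{1/q}\le Cn^{-3\eta},$$

which is less than $A$ for large $n$.

By (23), the Kullback divergence between neighbouring hypotheses tends to zero. The loss is additive over the disjoint supports. Assouad's lemma [20, Section 2.7] therefore bounds the minimax risk below by

$$cP\,(n^{-3\eta}\gamma)^p\|f_0\|_p^p\ \ge\ c\,n^{-3p\eta}\gamma^pV\ =\ c\,n^{-p\varrho(b,d)-3p\eta}.$$

Both $\eta$ and $x$ were arbitrary. ∎

### 7.7 Proofs of the corollaries

**Corollary 1.** For $a<a_1$, every cluster contains a line $x+\mathbb Zc_1$. For $a>a_1$, only channel 1 has edges, and an arc of them is missing. All clusters are then finite, so $b\equiv a_1$.

For $a\ge a_2$, every cluster lies in a line. For $a<a_2$, some channel $\ell\ge2$ has an arc of edges, and every line meets this arc at bounded gaps. The point $x+ic_1+kc_\ell$ is then reached in $O(|i|+|k|)$ steps. Hence $d\equiv a_2$. ∎

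For the other two corollaries, lift paths to $\mathbb R$. Let $I$ be a half-open interval of length $c_\ell+c_{\ell'}<1$, where $\ell\ne\ell'$. Suppose that the following hold in $\mathcal G_{a'}$:

- all edges of channels $\ell,\ell'$ with both ends in $I$ are present;
- every point is joined to $I+\mathbb Z$;
- every point of $I$ is joined to $I+1$ by a path of bounded length.

The moves $+c_\ell$ and $-c_{\ell'}$ realise an irrational rotation of $I$. Winding round the circle $k<L$ times and then rotating $i<L$ times gives $L^2$ points in $O(L)$ steps. They are distinct modulo one, by rational independence. Thus $d\ge a'$ everywhere.

**Corollary 2.** Let $c=\max_\ell c_\ell$ be small, and let channels $\ell,\ell'$ have level at least $a$ at $t_0$. From every point there is a step to the right of level at least $a-\kappa c$. Such steps lead into $[t_0-c,t_0)+\mathbb Z$. From there, channel $\ell$ leads into $I+\mathbb Z$, where $I=[t_0,t_0+c_\ell+c_{\ell'})$.

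The criterion applies to every $a'<a-3\kappa c$, so $b\ge d\ge a-3\kappa c$ everywhere. At a minimiser $x$ of $\max_\ell\alpha_\ell$, every incident edge has level at most $a+\kappa c$. Hence $b(x)\le a+\kappa c$. The claim follows from monotonicity and the continuity of $a\mapsto\varrho(a,a)$. ∎

**Corollary 3.** Take $0<u<c_2/2$, put $a'=\alpha(u)$, and centre $I$ at $1/2$. The edges inside $I$ are present, as are all steps of size $c_2$ inside $[0,1]$. This gives the first two conditions.

A chain of steps of size $c_2$ crosses the point 1 if it passes at distance less than $c_2/2-u$ from it. This holds for starting points in an open subinterval of $I$, which the rotation reaches in a bounded number of steps. The third condition follows, and hence $d\ge\alpha(c_2/2)$ everywhere.

The four edges at zero have levels at most $\alpha(c_2/2)$. Therefore $b(0)=d(0)=\alpha(c_2/2)$, and monotonicity completes the proof. ∎

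## Appendix A. Verification of the assumptions

**Fractional Brownian motion.** Put $\rho=H-1/2\in[0,1/2)$. Then

$$\operatorname{Var}\int_0^1\varphi\,dB_H=C_H\int_{\mathbb R}\big|\widehat{\varphi\mathbf 1_{[0,1]}}(\xi)\big|^2|\xi|^{-2\rho}\,d\xi .$$

This is equivalent to $\|\varphi\mathbf 1_{[0,1]}\|^2_{W^{-\rho}(\mathbb R)}$. Indeed, the weight is integrable at zero, and on $[-1,1]$ the Fourier transform is bounded by a constant times that norm.

Indicators of intervals are multipliers of $W^{\pm\rho}$ for $\rho<1/2$ [19]. The norm is therefore equivalent to the periodic norm $\|\varphi\|_{W^{-\rho}}$. Both inequalities of Assumption N follow, the second by duality.

**The noise (5).** Put $\rho_{jk}=H(k2^{-j})-1/2$ and

$$\|h\|_\pm^2=\Big(\int h\Big)^2+\sum_{j,k}2^{\pm2j\rho_{jk}}\langle h,\Psi_{j,k}\rangle^2 .$$

Then $\operatorname{sd}Z(h)=\|h\|_-$ and $|\int h\varphi|\le\|h\|_+\|\varphi\|_-$.

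Choose $I$ so that $|H-H(t)|\le\eta$ on the concentric arc of twice the length. Terms with $k2^{-j}$ in that arc are bounded by the required Sobolev norms. For the other terms, if $h$ is supported in $I$, the decay of the wavelets gives $|\langle h,\Psi_{j,k}\rangle|\le C2^{-2j}\|h\|_{W^{-1}}$. Their total contribution is $O(\|h\|_{W^{-1}}^2)$.

**The widths.** Schmidt's theorem [17] states the following. If $\omega_1,\dots,\omega_k$ are real algebraic numbers and $1,\omega_1,\dots,\omega_k$ are rationally independent, then

$$m^{1+\varepsilon}\prod_i\|m\omega_i\|<1$$

has finitely many positive integer solutions for each $\varepsilon>0$. This gives Assumption D for algebraic widths that are not all rational.

By the Borel–Cantelli lemma, the same finiteness holds for almost every $\omega\in\mathbb R^k$. Independent elements $u_0,\dots,u_k$ of $\Gamma$ are values of independent integer linear forms in $(1,c_1,\dots,c_M)$. For fixed forms, the map $c\mapsto(u_i/u_0)_i$ is a submersion almost everywhere, so preimages of null sets are null. There are countably many choices of forms, and Assumption D holds for almost all widths.

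## References

1. A. Ayache and P. R. Bertrand. A process very similar to multifractional Brownian motion. arXiv:0901.2808.
2. A. Benassi, S. Jaffard and D. Roux. Elliptic Gaussian random processes. *Rev. Mat. Iberoamericana* 13 (1997).
3. R. Benhaddou. Minimax estimation for simultaneous deconvolution model in random design using wavelets. arXiv:2611.23439.
4. R. Benhaddou, R. Kulik, M. Pensky and T. Sapatinas. Multichannel deconvolution with long-range dependence: a minimax study. *J. Statist. Plann. Inference* 148 (2014).
5. S. D. Casey and D. F. Walnut. Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms. *SIAM Review* 36 (1994).
6. D. De Canditiis and M. Pensky. Simultaneous wavelet deconvolution in periodic setting. *Scand. J. Statist.* 33 (2006).
7. D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22 (1994).
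8. H. Edelsbrunner and J. Harer. *Computational Topology: An Introduction.* AMS, 2010.
9. D. Gaboriau, G. Levitt and F. Paulin. Pseudogroups of isometries of $\mathbb R$ and Rips' theorem on free actions on $\mathbb R$-trees. *Israel J. Math.* 87 (1994).
10. I. M. Johnstone, G. Kerkyacharian, D. Picard and M. Raimondo. Wavelet deconvolution in a periodic setting. *J. Roy. Statist. Soc. B* 66 (2004).
11. I. M. Johnstone and M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32 (2004).
12. G. Kerkyacharian, D. Picard and M. Raimondo. Adaptive boxcar deconvolution on full Lebesgue measure sets. *Statist. Sinica* 17 (2007).
13. R. Kulik, T. Sapatinas and J. R. Wishart. Multichannel deconvolution with long range dependence: upper bounds on the $L^p$-risk $(1\le p<\infty)$. *Appl. Comput. Harmon. Anal.* 38 (2015); arXiv:1308.1195.
14. O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35 (1990).
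15. Y. Meyer. *Wavelets and Operators.* Cambridge University Press, 1992.
16. M. Pensky and T. Sapatinas. Multichannel boxcar deconvolution with growing number of channels. *Electron. J. Stat.* 5 (2011).
17. W. M. Schmidt. Simultaneous approximation to algebraic numbers by rationals. *Acta Math.* 125 (1970).
18. N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran and M. J. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. arXiv:1505.01462.
19. R. S. Strichartz. Multipliers on fractional Sobolev spaces. *J. Math. Mech.* 16 (1967).
20. A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
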